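\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ch}{\operatorname{ch}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Causal approximation of the order-one Euclidean TGOSPA metric within an optimal logarithmic factor via self-adjusting trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectory generalized optimal sub-pattern assignment metric (TGOSPA) scores a multiple target tracker by the best sequence of assignments between true and estimated trajectories. This sequence is chosen with the whole scenario at hand. In this paper, we determine how much is lost if each assignment must instead be fixed when its frame arrives. For order $p=1$ and the Euclidean base distance, the optimal worst-case factor is $\Theta(\log k)$, where $k$ bounds the number of simultaneous trajectories. The upper bound holds in expectation, up to an additive term of $\mathcal{O}(\log k)$ switch penalties per trajectory, which is also necessary. It is attained by a randomized rule that outputs binary assignments, and it holds even against the linear programming relaxation of the metric. For fixed metric parameters and dimension, the rule needs $\mathcal{O}(k\log k)$ expected operations per frame and $\mathcal{O}(k)$ memory. The lower bound applies also to fractional assignments and to any fixed look-ahead. For general base distances and $p=1$, we obtain the factor $\mathcal{O}(\log^2 k)$, with a corresponding additive term.
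\end{abstract}

\begin{IEEEkeywords}
Estimation, Online algorithms, Optimization, Randomized algorithms
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{multiple} target tracker turns noisy measurements into a set of estimated trajectories \cite{blackman}. To compare this set with the ground truth, one has to decide which estimate represents which target at each time. The trajectory generalized optimal sub-pattern assignment (TGOSPA) metric \cite{garcia2020,garcia2021} does so by minimizing the total cost of localization errors, missed targets, false targets, and track switches. The resulting integer program couples all time steps, and so does its linear programming (LP) relaxation. Nevelius Wernholm, W\"arns\"ater, and Ringh \cite{source} approximate the relaxation by multimarginal Sinkhorn iterations, each of which sweeps backward and forward through the entire scenario.

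A scenario that is long, or still running, calls for assignments that are made one frame at a time and never revised. The widely used CLEAR MOT measures \cite{clear} work in this way. However, Bento and Zhu \cite[Lem.~1]{bento} show that the CLEAR MOT assignments can accumulate a cost that grows linearly in time while the optimal cost stays bounded, and this is one of the motivations for global optimization. It is natural to ask whether the defect lies in this particular rule or in sequential assignment as such.

The question is an instance of multistage matching, which was introduced by Gupta, Talwar, and Wieder \cite{gtw}. They give polylogarithmic online guarantees for matroids, but show that perfect matchings with general costs are hard to approximate within a polynomial factor, even offline. Bampis et al.\ \cite{bampis} extend the hardness to bipartite graphs, and give an offline 3-approximation for metric costs and two or three time steps. The closest online result is due to Bhattacharya et al.\ \cite{bbls}, who maintain a $(1+\varepsilon)$-approximate maximum matching with a polylogarithmic overhead in the number of changes. This does not suffice for TGOSPA, since leaving a fraction of the targets unassigned is penalized anew in every frame. Work on metric matching with recourse, e.g., \cite{gks,bft}, concerns points that arrive in a fixed metric space. To our knowledge, no polylogarithmic online guarantee was known for perfect matchings under time-varying metric costs.

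In this paper, we answer the question for order $p=1$ and the Euclidean base distance. Suppose that there are $m$ true and $n$ estimated trajectories, of which at most $k$ of each kind are present at a time. We construct a randomized frame-by-frame rule whose expected cost, on any scenario fixed in advance, is at most
\begin{equation}\label{eq:main}
 C\log k\,\big(\bar d+\gamma(m+n+k)\big).
\end{equation}
Here, $\bar d$ is the LP-relaxed TGOSPA metric, $\gamma$ is the switch penalty, and $C$ is an absolute constant (Theorem~\ref{thm:main}). In particular, the factor does not depend on the horizon, the dimension, or the metric parameters. We also show that both the factor and the additive term are optimal up to constants in the worst case (Theorem~\ref{thm:lower}).

The rule replaces each frame by random cuts, and records the past cuts in a self-adjusting tree that never looks at which items are true and which are estimated. The main step is to show that each pair of items is charged only $\mathcal{O}(\log k)$ by this tree between two cuts that separate it, apart from a negligible term per cut. We build on several classical ideas: cut representations of metrics \cite{deza}, uncrossing, charging a split to its smaller half \cite{hopcroft}, potential functions for self-adjusting trees \cite{splay}, and the exponential decay of the number of upcrossings of a martingale \cite{dubins}.

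\section{Background}\label{sec:background}

In this section, we recall the TGOSPA metric and define causal rules. For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of its elements, and $\mathbf 1$ is a vector of ones.

\subsection{TGOSPA}

At each time step $t=1,\dots,T$, a trajectory is either alive, with a state in $\R^N$, or has the empty state $\varnothing$. Given a cut-off $c>0$, the distance between two states is
\begin{equation}\label{eq:base}
 \Delta(x,y)=
 \begin{cases}
  \min(\|x-y\|,c), & \text{if } x,y\in\R^N,\\
  0, & \text{if } x=y=\varnothing,\\
  c/2, & \text{otherwise},
 \end{cases}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $x_1^t,\dots,x_m^t$ and $y_1^t,\dots,y_n^t$ be the states of the ground truths and of the estimates. Set $x_{m+1}^t=y_{n+1}^t=\varnothing$ and $D^t_{(i,j)}=\Delta(x_i^t,y_j^t)$.

An \emph{assignment matrix} is a non-negative $(m+1)\times(n+1)$ matrix in which each of the first $m$ rows and each of the first $n$ columns sums to one. The last row and column stand for being unassigned. For a switch penalty $\gamma>0$, the cost of a sequence $W=(W^1,\dots,W^T)$ of assignment matrices is $J(W)=J_{\rm d}(W)+J_{\rm s}(W)$, where
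\begin{align*}
 J_{\rm d}(W)&=\sum_{t=1}^T\sum_{i=1}^{m+1}\sum_{j=1}^{n+1}D^t_{(i,j)}W^t_{(i,j)},\\
 J_{\rm s}(W)&=\frac{\gamma}{2}\sum_{t=1}^{T-1}\sum_{i=1}^m\sum_{j=1}^n\big|W^{t+1}_{(i,j)}-W^t_{(i,j)}\big|.
\end{align*}
The TGOSPA metric $d$ of order $p=1$ is the minimum of $J$ over binary assignment matrices. The LP-relaxed metric $\bar d\le d$ is the minimum over all assignment matrices \cite{garcia2020}. Only this order is considered below.

\subsection{Causal Rules}

We call a trajectory \emph{open} from the first time it is alive until it is declared terminated, after which it is never alive again. For trajectories without gaps, open can be taken to mean alive. We assume that a number $k\ge2$ is known such that at most $k$ ground truths and at most $k$ estimates are open at any time.

At time $t$, a \emph{causal rule} is shown the labels and states of the open trajectories, and must then output $W^t$. It may be randomized, and the trajectories do not depend on its random choices. A rule with \emph{look-ahead} $\Lambda$ is shown the data up to time $t+\Lambda$ before it outputs $W^t$.

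\section{A Causal Algorithm for Approximation of the TGOSPA Metric}\label{sec:algorithm}

In this section, we prove \eqref{eq:main} in three steps. First, we reduce the problem to that of maintaining a perfect matching under a sequence of cuts. Second, we give an algorithm for the latter problem, based on a self-adjusting tree. Third, we analyze the algorithm one pair at a time.

\subsection{TGOSPA as Matching Under Cut Requests}

Let $V=V_1\cup V_2$, where $V_1$ and $V_2$ are disjoint sets of $r$ items each. A \emph{pair} is an element $e=(x,y)\in V_1\times V_2$, and a set $U\subseteq V$ \emph{separates} $e$ if it contains exactly one of $x$ and $y$. For a doubly stochastic matrix $Q$ indexed by pairs, let
\[
 \partial_Q(U)=\sum_{e:\,U\text{ separates }e}Q_e,\qquad
 b(U)=\big||U\cap V_1|-|U\cap V_2|\big|.
\]
Then $\partial_Q(U)\ge b(U)$. We identify perfect matchings with permutation matrices, and say that $U$ is \emph{tight} for a perfect matching $M$ if $\partial_M(U)=b(U)$. A \emph{swap} replaces two pairs $(x,y),(x',y')\in M$ by $(x,y'),(x',y)$. The following is the standard uncrossing argument.

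\begin{lemma}\label{lem:swap}
Any set $U$ can be made tight by $(\partial_M(U)-b(U))/2$ swaps, without increasing $\partial_M(U')$ for any $U'$ that is contained in, contains, or is disjoint from $U$.
\end{lemma}

\begin{proof}
If $U$ is not tight, then there are pairs $(x,y),(x',y')\in M$ with $x,y'\in U$ and $y,x'\notin U$. Swapping them lowers $\partial_M(U)$ by two. After taking a complement if needed, $U'$ is contained in $U$ or in $V\setminus U$. Each old pair then has at most one endpoint in $U'$. Hence, the old pairs contribute $|\{x,y,x',y'\}\cap U'|$ to $\partial_M(U')$, and the new pairs cannot contribute more.
\end{proof}

We refer to this operation as \emph{tightening} $U$. In the \emph{cut problem}, requests $S_1,S_2,\ldots\subseteq V$ arrive one at a time. An algorithm maintains a perfect matching by swaps, and $S_i$ must be tight at some moment while it is being served. We call the algorithm \emph{$A$-competitive} if, for every fixed finite sequence of requests and all doubly stochastic $Q_1,Q_2,\dots$, its total number $K$ of swaps satisfies
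\begin{equation}\label{eq:competitive}
 \E K\le A\Big(r+\sum_i\partial_{Q_i}(S_i)+\sum_i\|Q_{i+1}-Q_i\|_1\Big).
\end{equation}

To turn a frame into requests, we use a random projection of the kind employed in locality-sensitive hashing \cite{datar}.

\begin{lemma}\label{lem:cuts}
Give each item of $V$ a state in $\R^N\cup\{\varnothing\}$, and let $\Delta(e)$ be the distance \eqref{eq:base} between the states of the endpoints of $e$. With $\alpha=4$, there is a measure $\nu$ of total mass $c$ on the subsets of $V$ such that, for all pairs $e$,
\begin{equation}\label{eq:distortion}
 \Delta(e)/\alpha\le\nu(\{S: S\text{ separates }e\})\le\Delta(e).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^N$, and let $\theta$ be independent of $\xi$ and uniform on $[0,2)$. Let $S$ consist of the items with a state $x\in\R^N$ for which $\lfloor\xi^\top x/c+\theta\rfloor$ is odd, and let $\nu$ be $c$ times the law of $S$. A pair with one empty state is separated with probability $1/2$, and a pair with two is never separated.

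Two states $x,y\in\R^N$ are separated with probability $\E\operatorname{dist}(aG,2\mathbb Z)$, where $a=\|x-y\|/c$ and $G$ is a standard Gaussian variable. This is at most $\min(a,1)$. For $a\le1$, it is at least
\[
 a\,\E\big[|G|\,\mathbf 1_{\{|G|\le1\}}\big]=a\sqrt{2/\pi}\,(1-e^{-1/2})\ge a/4.
\]
For $a\ge1$, the inequality $\operatorname{dist}(z,2\mathbb Z)\ge(1-\cos\pi z)/\pi$ shows that it is at least $(1-e^{-\pi^2a^2/2})/\pi\ge1/4$.
\end{proof}

Any algorithm for the cut problem with $r=2k$ now gives a causal rule. Let $V_1$ consist of $k$ slots for ground truths and $k$ dummies, and let $V_2$ consist of $k$ slots for estimates and $k$ dummies (cf.~\cite{bento}). A trajectory keeps one slot for as long as it is open. Dummies and unused slots have the empty state.

At time $t$, let $\nu^t$ be the measure from Lemma~\ref{lem:cuts}. Generate requests by a Poisson process on an auxiliary time interval $[0,1]$, in which each set $S$ arrives at rate $\nu^t(\{S\})/\gamma$, and pass them to the algorithm. Let $M^t$ be the matching that the algorithm holds at an independent, uniformly distributed moment of this interval. The output $\widehat W^t$ assigns two open trajectories to each other if $M^t$ matches their slots, and leaves all other trajectories unassigned. The state of the algorithm is carried over to the next time step.

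\begin{theorem}\label{thm:reduction}
If the algorithm is $A$-competitive and the measures $\nu^t$ satisfy \eqref{eq:distortion}, where $A,\alpha\ge1$, then
\[
 \E J(\widehat W)\le33\,\alpha A\,\big(\bar d+\gamma(m+n+k)\big).
\]
\end{theorem}

\begin{proof}
Let $W$ attain $\bar d$. Let $Z^t$ be the $k\times k$ matrix, indexed by slots, that agrees with $W^t$ on open trajectories and vanishes on unused slots. The matrix
\[
 Q^t=\begin{bmatrix}Z^t&\operatorname{diag}(\mathbf 1-Z^t\mathbf 1)\\
 \operatorname{diag}(\mathbf 1-(Z^t)^\top\mathbf 1)&(Z^t)^\top\end{bmatrix}
\]
is doubly stochastic. Since trajectories that are not open have the empty state, $\sum_t\sum_eQ^t_e\Delta^t(e)=J_{\rm d}(W)$, where $\Delta^t(e)$ denotes the distance at time $t$. Each trajectory takes a slot once and releases it at most once, and each such event adds at most one to the variation of $Z^t$. Hence,
\[
 \sum_t\|Q^{t+1}-Q^t\|_1\le4\big(2J_{\rm s}(W)/\gamma+2(m+n)\big).
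\]

Set $Q_i=Q^t$ for all requests $S_i$ generated at time $t$. The upper bound in \eqref{eq:distortion} gives $\E\sum_i\partial_{Q_i}(S_i)\le J_{\rm d}(W)/\gamma$. The requests are independent of the random choices of the algorithm. We may therefore condition on them and use \eqref{eq:competitive}, which yields
\begin{equation}\label{eq:swaps}
 \gamma\,\E K\le8A\big(\bar d+\gamma(m+n+k)\big).
\end{equation}

Let $M_i$ be the matching held when $S_i$ arrives. At time $t$, while a matching $M$ is held, the sum $\sum_i\partial_{M_i}(S_i)$ grows at an expected rate of at least $\sum_{e\in M}\Delta^t(e)/(\alpha\gamma)$, by the lower bound in \eqref{eq:distortion}. Integrating over the auxiliary intervals gives
\[
 \E J_{\rm d}(\widehat W)=\E\sum_t\sum_{e\in M^t}\Delta^t(e)\le\alpha\gamma\,\E\sum_i\partial_{M_i}(S_i).
\]
Each request becomes tight, and a swap changes $\partial_M(S_i)$ by at most two. Thus, $\sum_i\partial_{M_i}(S_i)\le2K+\sum_i\partial_{Q_i}(S_i)$, and so
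\[
 \E J_{\rm d}(\widehat W)\le2\alpha\gamma\,\E K+\alpha J_{\rm d}(W).
\]
Finally, a swap changes four elements of the matching, and taking or releasing a slot changes at most one assigned pair of trajectories. Therefore, $J_{\rm s}(\widehat W)\le2\gamma K+\gamma(m+n)$. Adding the two bounds and using \eqref{eq:swaps} completes the proof.
\end{proof}

\subsection{A Self-Adjusting Tree for the Cut Problem}

Fix the constants $\lambda=16/15$ and $\rho=32/31$, and set
\begin{gather*}
 H=\lceil\log_2(1000r)\rceil,\qquad s_{\max}=2^{H+2}r,\\
 L=\lceil\log_\rho(2s_{\max})\rceil=\mathcal O(\log r).
\end{gather*}
In addition to the matching $M$, we maintain a rooted tree whose leaves are the items of $V$. A node is identified with the set of leaves below it, and counts as one of its own ancestors. Each node $u$ carries an integer \emph{bonus} $g(u)\ge0$ and a \emph{stamp} $\tau(u)\in\{1,2,\dots\}\cup\{\infty\}$. The root has bonus zero.

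The bonuses determine the \emph{size} $s$ and the \emph{level} $\ell$ of each node. Leaves have size one and level zero, and for an internal node $v$,
\begin{equation}\label{eq:size}
 s(v)=\sum_{u\text{ child of }v}\lambda^{g(u)}s(u),\qquad
 \ell(v)=\lceil\log_\rho s(v)\rceil.
\end{equation}
A \emph{random descent} moves from $v$ to its child $u$ with probability $\lambda^{g(u)}s(u)/s(v)$, and continues until it reaches a leaf.

The stamps determine which nodes are kept tight. A node is \emph{active} if its stamp is $\infty$, and the root and the leaves are always active. A \emph{cluster} is a connected component of the inactive nodes. The \emph{rank} $\rk(w)$ of a node $w$ is the number of finite values $i$ such that some node with stamp $i$ is joined to $w$ by a path on which all nodes, including $w$, have stamp at most $i$. Thus, a node has rank zero if and only if it is active.

The sizes are kept bounded by the following operation. Call a node \emph{bare} if all its ancestors have bonus zero. For a bare node $v$, let $f(v)$ be the number of bare leaves in $v$ divided by $s(v)$. For $j\ge1$, define
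\[
 \mathcal C_j=\{v\text{ bare}: f(u)\le2^{-j}\text{ for all ancestors }u\text{ of }v\}.
\]
A \emph{rescaling} draws $j\in\{1,\dots,H\}$ with probability $2^{j-1}/(2^H-1)$. It then subtracts one from every positive bonus of a child of a node in $\mathcal C_j$.

Initially, $M$ is arbitrary, all leaves are children of the root, and all bonuses are zero. Requests are served by Algorithm~\ref{alg:serve}, in which $S$ and $V\setminus S$ are called the two \emph{sides}.

\begin{algorithm}[t]
\caption{Serving the $i$th Request $S$}\label{alg:serve}
\small
If $S$ is tight, do nothing. Otherwise:
\begin{enumerate}
\item \emph{Color.} Color the root with a side that the random descent from the root reaches with probability at least $1/2$. Going downward, give a node the color of its parent if the descent from the node reaches that side with probability at least $1/3$. Otherwise, give it the other color and call it a \emph{border node}.

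\item \emph{Activate.} (a) Activate all inactive border nodes. (b) In every remaining cluster whose top node is a child of a node activated in (a), activate the nodes that have the largest stamp of the cluster. Then tighten all newly activated nodes, from the bottom up.

\item \emph{Split.} For each active internal node $v$, from the bottom up, tighten $v\cap S$ and $v\setminus S$. Add one to the bonus of each border node. For each side $\sigma$, form a copy of the tree from the nonempty sets $v_\sigma=v\cap\sigma$, where $v_\sigma$ inherits the bonus and the stamp of $v$. Call $v_\sigma$ \emph{foreign} if the color of $v$ is not $\sigma$.

\item \emph{Thin.} In each connected component of foreign nodes, find the active nodes that have an odd number of active proper ancestors in the component. Give all of them the stamp $i$.

\item \emph{Join.} Attach the two copies to a new root.

\item \emph{Rescale.} While the size of the root exceeds $s_{\max}$, perform a rescaling.

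\item \emph{Simplify.} (a) While some node $v$ has a single child $u$, replace $v$ by $u$, with bonus $g(u)+g(v)$ and stamp $\max(\tau(u),\tau(v))$. (b) While some active internal node $u$ has the same level as its lowest active proper ancestor $v$, delete $u$ and all nodes strictly between $u$ and $v$, and attach their remaining children to $v$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The tree remembers which items have stayed together, and the active nodes are the part of this memory that the matching has to respect. A pair is charged at each active foreign node on its path, so one request may cost it of the order of $L$. Step~4 pays for this by deactivating every other such node. Step~2 restores deactivated nodes when they are needed, the most recent first. The bonuses limit how often the color can change along a path. Steps~6 and~7 keep the cost of starting afresh with a new pair at $\mathcal O(L)$.
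\end{remark}

Note that every leaf is colored with its own side. The top node of a component of foreign nodes is a copy of a border node or of the root, so it is active, and it remains so in Step~4. The next lemma shows that the new bonuses never make a node larger. It is in the spirit of the upcrossing inequality of Dubins \cite{dubins}, applied along the random descent.

\begin{lemma}\label{lem:size}
After Step~3, $s(v_\sigma)\le s(v)$, where $s(v)$ is the size before the request. If $v_\sigma$ is foreign, then $s(v_\sigma)\le\frac89s(v)$, and hence $\ell(v_\sigma)\le\ell(v)-1$.
\end{lemma}

\begin{proof}
Let $a(v)$ be the probability that the descent from $v$ in Step~1 ends on the side opposite to the color of $v$. Then $a(v)\le2/3$ for all nodes, and $a(v)<1/3$ for border nodes. Let $z^-(v)$ and $z^+(v)$ be the ratios $s(v_\sigma)/s(v)$ for the foreign copy and the other copy, respectively, where an empty copy has size zero. It suffices to show that
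\begin{equation}\label{eq:induction}
 z^+(v)\le1-\tfrac12a(v),\qquad z^-(v)\le\tfrac43a(v).
\end{equation}
At a leaf, $(z^+,z^-,a)=(1,0,0)$. At an internal node, this triple is an average over the children, weighted by the descent probabilities. A child of the same color contributes its own triple, while a border child $u$ contributes
\[
 \big(\lambda z^-(u),\ \lambda z^+(u),\ 1-a(u)\big).
\]
Since the inequalities \eqref{eq:induction} are linear, it remains to verify them for this triple. By induction, and with $a=a(u)<1/3$,
\begin{align*}
 \lambda z^-(u)&\le\tfrac{16}{15}\cdot\tfrac49<\tfrac12\le1-\tfrac12(1-a),\\
 \lambda z^+(u)&\le\tfrac{16}{15}\big(1-\tfrac12a\big)\le\tfrac43(1-a).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:rescale}
A rescaling that draws $j$ divides the size of every node in $\mathcal C_{j+1}$ by at least $\rho$. Step~6 performs at most $22$ rescalings.
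\end{lemma}

\begin{proof}
Let $v\in\mathcal C_{j+1}\subseteq\mathcal C_j$. No leaf belongs to $\mathcal C_j$, since bare leaves have $f=1$. Therefore, $s(v)$ is the sum of $\lambda^{g(u)}s(u)$ over the maximal descendants $u$ of $v$ outside $\mathcal C_j$. Such a node either has a positive bonus, which is lowered, or is bare with $f(u)>2^{-j}$. The nodes of the second kind contain at most $2^{-j-1}s(v)$ bare leaves in total, so their total size is at most $s(v)/2$. The new size of $v$ is thus at most $(1/2+1/(2\lambda))s(v)=s(v)/\rho$.

If the size of the root exceeds $s_{\max}$, then the root has $f\le2r/s_{\max}=2^{-H-1}$ and belongs to $\mathcal C_{H+1}$. By Lemma~\ref{lem:size}, its size after Step~5 is at most $2s_{\max}$. The second claim follows from $\rho^{22}>2$.
\end{proof}

Step~7 does not change the size of any remaining node. For part (a), this is immediate from \eqref{eq:size}. In part (b), all deleted nodes have bonus zero, since otherwise $s(v)\ge\lambda s(u)>\rho s(u)$ and the levels would differ.

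\begin{lemma}\label{lem:rank}
Step~2 lowers the rank of every node activated in part (a) and of every node in a cluster treated in part (b). Step~4 raises ranks only at foreign nodes, and by at most one. No step other than Step~4 raises a rank.
\end{lemma}

\begin{proof}
Activating nodes and passing to a copy can only remove paths from the definition of the rank. A node activated in Step~2(a) goes from a positive rank to rank zero. The largest stamp of a cluster counts toward the rank of each of its nodes before Step~2(b), and toward none of them afterwards.

The stamp used in Step~4 exceeds all earlier finite stamps, so it is the only value that can be added to a rank. Since all border nodes remain active, each cluster has a single color. Hence, the new stamp can only be reached from foreign nodes.

Steps~5 and~6 do not affect the clusters. A path with stamps at most $i$ after Step~7 comes from such a path before it, on which the same stamps appear. In part (a), this is because the larger stamp is kept. In part (b), it is because the path avoids the active node $v$.
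\end{proof}

\begin{proposition}\label{prop:invariants}
Between requests, every internal node has at least two children, and the following statements hold.
\begin{enumerate}
\item[(i)] Every active node is tight.
\item[(ii)] The root has size at most $s_{\max}$, and every leaf has at most $L$ active proper ancestors.
\item[(iii)] If a node and a proper ancestor of it have the same finite stamp, then some node between them has a larger stamp.
\item[(iv)] Every node $v$ satisfies $\ell(v)+\rk(v)\le L$.
\end{enumerate}
\end{proposition}

\begin{proof}
All statements hold initially, and Step~7(a) removes the nodes with one child.

(i) By Lemma~\ref{lem:swap}, all active nodes are tight after Step~2. Consider the treatment of $v$ in Step~3. Each of the sets $v\cap S$ and $v\setminus S$ is nested with or disjoint from every untreated active node, and from both parts of every treated one. All these sets therefore stay tight, and at the end the active nodes of both copies are tight. The later steps create no new active set other than $V$.

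(ii) The first claim is ensured by Step~6. After Step~7, the active proper ancestors of a leaf have distinct levels in $\{1,\dots,L\}$.

(iii) Activating and copying preserve the statement. In Step~4, the new stamp is larger than the old ones, so equal old stamps remain separated. Between two nodes with the new stamp on a vertical path there remains an active node. This follows from parity if they lie in the same foreign component. Otherwise, the top node of the lower component is such a node.

In Step~7(a), regard the merged node as the one of $u$ and $v$ that has the larger stamp. If the other node separated two equal stamps, then the merged node has a larger stamp than these and still lies between them. In Step~7(b), two remaining inactive nodes on a vertical path that had a deleted node between them also have the active node $v$ between them.

(iv) Levels never increase. By Lemmas~\ref{lem:size} and~\ref{lem:rank}, a rank increases only by one, and only when the level has just decreased. A new root has rank zero and level at most $L$.
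\end{proof}

\subsection{Amortized Analysis and Performance of the Causal Rule}

We first distribute the swaps made for a request $S$ among the pairs. For an internal node $v$ that is active after Step~2, let $\ch(v)$ be the set of its maximal active proper descendants at that point. These nodes partition $v$. Let $v^-$ be the part of $v$ on the side opposite to its color, and let $v^+=v\setminus v^-$. For a pair $e$, define
\begin{align*}
 \omega_v(e)&=|\{u\in\ch(v): u\text{ separates }e\}|,\\
 \omega_v^-(e)&=|\{u\in\ch(v): u\cap v^-\text{ separates }e\}|.
\end{align*}
The \emph{charge} of $e$ is
\[
 \chi(e)=\sum_{v\text{ activated in Step 2}}\omega_v(e)
 +\sum_{v\text{ active, internal}}\omega_v^-(e).
\]

\begin{lemma}\label{lem:charge}
For every doubly stochastic $Q$, the number of swaps made for the request is at most $\frac32\sum_eQ_e\chi(e)$.
\end{lemma}

\begin{proof}
When $v$ is tightened in Step~2, the nodes in $\ch(v)$ are already tight. Hence,
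\[
 \partial_M(v)\le\sum_{u\in\ch(v)}b(u)\le\sum_{u\in\ch(v)}\partial_Q(u)=\sum_eQ_e\omega_v(e),
\]
which bounds the number of swaps. When $v$ is treated in Step~3, both $v$ and the sets $u\cap v^-$, $u\in\ch(v)$, are tight. In the same way, $\partial_M(v^-)\le\kappa$, where $\kappa=\sum_eQ_e\omega_v^-(e)$. In particular, $b(v^-)\le\kappa$, and so
\begin{align*}
 \partial_M(v^+)&\le\partial_M(v)+\partial_M(v^-)\le b(v)+\kappa\\
 &\le b(v^+)+b(v^-)+\kappa\le b(v^+)+2\kappa.
\end{align*}
By Lemma~\ref{lem:swap}, at most $3\kappa/2$ swaps tighten $v^-$ and $v^+$.
\end{proof}

Next, let $w$ be the lowest common ancestor of the endpoints of a pair $e$. Let $\Pi(e)$ be the set of nodes on the path between the endpoints, including the endpoints but excluding $w$. It consists of two vertical \emph{halves}. With $\mu(e)$ denoting the number of active nodes in $\Pi(e)$, the \emph{potential} of $e$ is
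\[
 \Phi(e)=28\,\ell(w)+8\rk(w)+2\mu(e)-7\sum_{u\in\Pi(e)}g(u).
\]
By \eqref{eq:size} and $\lambda>\rho$, the bonuses on each half sum to at most $\ell(w)$. Together with Proposition~\ref{prop:invariants}, which gives $\mu(e)\le2L$, this shows that
\begin{equation}\label{eq:range}
 0\le\Phi(e)\le32L
\end{equation}
between requests. The following is the key estimate.

\begin{proposition}\label{prop:pair}
Suppose that the request $S$ is not tight when it arrives, and let $\Phi$ and $\Phi'$ be the potentials before and after it is served. Then, for every pair $e$,
\[
 \chi(e)+\E\Phi'(e)-\Phi(e)\le
 \begin{cases}
  44L,&\text{if $S$ separates $e$},\\
  1/(3r),&\text{otherwise},
 \end{cases}
\]
where the expectation is over the rescalings in Step~6.
\end{proposition}

\begin{proof}
Each node activated in Step~2(b) lies in a cluster directly below a border node activated in Step~2(a), which we call its \emph{trigger}. A vertical path meets at most one cluster directly below a given node. By Proposition~\ref{prop:invariants}(iii), it meets at most one node with the largest stamp of that cluster. Thus, a vertical path contains at most one node with a given trigger.

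Every border ancestor of a leaf receives a bonus in Step~3. By Lemma~\ref{lem:size}, the copy containing the leaf has size at most $s_{\max}$, so there are at most $L$ such ancestors. Consequently, after Step~2, every leaf has at most $3L$ active proper ancestors. Both $\omega_v(e)$ and $\omega_v^-(e)$ are at most the number of endpoints of $e$ in $v$, and so $\chi(e)\le12L$. With \eqref{eq:range}, this proves the first case.

Assume now that both endpoints of $e$ lie on the side $\sigma$. From Step~3 on, we follow $e$ in the copy for $\sigma$. Define the following quantities:
\begin{itemize}
\item $\beta$ is the number of border nodes in $\Pi(e)$;
\item $q$ is the number of nodes in $\Pi(e)$ that are active after Step~2 and do not have color $\sigma$;
\item $\delta=1$ if Step~2 lowers $\rk(w)$, and $\delta=0$ otherwise;
\item $\zeta=1$ if $w$ does not have color $\sigma$, and $\zeta=0$ otherwise.
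\end{itemize}
Let $h$ be the lowest ancestor of $w$ that is active after Step~2. It has the same color as $w$, since all border nodes are active.

\emph{The charge.} At most $2\beta$ newly activated nodes of $\Pi(e)$ are border nodes or have their trigger in $\Pi(e)$. For any other newly activated node of $\Pi(e)$, the trigger is the lowest ancestor of $w$ that is active after Step~2(a). There is thus at most one such node on each half. If there is one, then $w$ is its trigger or belongs to its cluster, and $\delta=1$ by Lemma~\ref{lem:rank}. Hence, Step~2 activates at most $2\beta+2\delta$ nodes of $\Pi(e)$.

Similarly, if $h$ is newly activated, then $w$ is activated in Step~2(a) or belongs to a cluster treated in Step~2(b), and again $\delta=1$.

We have $\omega_v(e)=1$ for $v\in\Pi(e)$, $\omega_h(e)=2$, and $\omega_v(e)=0$ for all other $v$. Moreover, $\omega_v^-(e)$ vanishes if $v$ has color $\sigma$, and equals $\omega_v(e)$ otherwise. It follows that
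\begin{equation}\label{eq:chi}
 \chi(e)\le2\beta+4\delta+q+2\zeta.
\end{equation}

\emph{Steps 2--5.} Step~2 changes $\Phi(e)$ by at most $-8\delta+2(2\beta+2\delta)$. Step~3 adds $\beta$ to the bonuses in $\Pi(e)$, and by Lemma~\ref{lem:size} it lowers $\ell(w)$ by at least $\zeta$. It therefore changes $\Phi(e)$ by at most $-7\beta-28\zeta$.

The foreign nodes of $\Pi(e)$ form at most $\beta$ maximal vertical runs, since the node of $\Pi(e)$ just below each run is a border node. In each run, Step~4 deactivates every other active node. It thus lowers $\mu(e)$ by at least $(q-\beta)/2$, and by Lemma~\ref{lem:rank} it raises $\rk(w)$ by at most $\zeta$. The resulting change of $\Phi(e)$ is at most $\beta-q+8\zeta$. Step~5 has no effect on $\Phi(e)$.

In total, these steps change $\Phi(e)$ by at most
\[
 -2\beta-4\delta-q-20\zeta,
\]
which by \eqref{eq:chi} is at most $-\chi(e)$.

\emph{Step 6.} A rescaling lowers at most one bonus on each half of $\Pi(e)$, and it does so only if $w\in\mathcal C_j$. This raises $\Phi(e)$ by at most $14$. If $w\notin\mathcal C_1$, then the potential does not increase. Otherwise, let $i\le H$ be the largest index with $w\in\mathcal C_i$. Bonuses are lost only if $j\le i$, while by Lemma~\ref{lem:rescale} the level of $w$ drops if $j\le i-1$. The expected change of $\Phi(e)$ is therefore at most
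\[
 \frac{14(2^i-1)-28(2^{i-1}-1)}{2^H-1}=\frac{14}{2^H-1}.
\]
This bound holds conditionally on the earlier rescalings. Over at most $22$ rescalings, the expected change is at most $308/(1000r-1)\le1/(3r)$.

\emph{Step 7.} In part (a), the node $v$ is not $w$, and $\Pi(e)$ contains both or neither of $u$ and $v$. The sum of the bonuses is thus unchanged, and $\mu(e)$ does not increase. In part (b), $\Pi(e)$ only loses nodes, all of which have bonus zero. If $w$ is deleted, then the new lowest common ancestor is $v$, which has the same level and rank zero. By Lemma~\ref{lem:rank}, Step~7 therefore does not increase $\Phi(e)$.
\end{proof}

\begin{theorem}\label{thm:cut}
Algorithm~\ref{alg:serve} is $132L$-competitive for the cut problem, where $L=\mathcal O(\log r)$.
\end{theorem}

\begin{proof}
The request is tight after Step~3, since the root is active. Let $K_i$ be the number of swaps made for $S_i$, and let $\Phi_i$ be the potential when $S_i$ arrives. Write $\langle Q,\Phi\rangle=\sum_eQ_e\Phi(e)$, and condition on the state at this moment. If $S_i$ is not tight, then Lemma~\ref{lem:charge}, Proposition~\ref{prop:pair}, and $\sum_e(Q_i)_e=r$ give
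\[
 K_i\le\tfrac32\big(\E\langle Q_i,\Phi_i-\Phi_{i+1}\rangle+44L\,\partial_{Q_i}(S_i)\big)+\tfrac12.
\]
In this case $K_i\ge1$, so the last term is at most $K_i/2$. Hence,
\[
 K_i\le3\,\E\langle Q_i,\Phi_i-\Phi_{i+1}\rangle+132L\,\partial_{Q_i}(S_i).
\]
This inequality also holds if $S_i$ is tight, since then nothing changes. By \eqref{eq:range} and summation by parts,
\[
 \sum_i\langle Q_i,\Phi_i-\Phi_{i+1}\rangle\le32L\Big(r+\sum_i\|Q_{i+1}-Q_i\|_1\Big).
\]
Taking expectations and summing over $i$ proves \eqref{eq:competitive} with $A=132L$.
\end{proof}

We can now state the main result. Arithmetic on real numbers, including logarithms, rounding, and sampling, is counted at unit cost.

\begin{theorem}\label{thm:main}
Let $p=1$ and let the base distance be Euclidean. There is an absolute constant $C$ and a randomized causal rule with binary outputs $\widehat W^t$ such that, for all $N$, $c$, $\gamma$, and $T$, and all scenarios with at most $k$ open trajectories of each kind at any time,
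\[
 \E J(\widehat W)\le C\log k\,\big(\bar d+\gamma(m+n+k)\big).
\]
The rule does not need to know $m$, $n$, or $T$. It uses
\[
 \mathcal O\big((1+c/\gamma)\,k\,(N+\log k)\big)
\]
expected operations per time step, and stores $\mathcal O(k+N)$ numbers in addition to the current states.
\end{theorem}

\begin{proof}
The bound on the cost follows from Lemma~\ref{lem:cuts} and Theorems~\ref{thm:reduction} and~\ref{thm:cut}, with $r=2k$.

A time step generates $c/\gamma$ requests on average, and each takes $\mathcal O(kN)$ operations to draw. The tree has $\mathcal O(k)$ nodes, and apart from the tightening, each step of Algorithm~\ref{alg:serve} takes a bounded number of passes over it. A node $v$, or either of its two parts, can be tightened in $\mathcal O(|v|)$ operations by scanning the leaves of $v$, with membership tested by a depth-first numbering. As shown in the proof of Proposition~\ref{prop:pair}, a leaf lies in at most $3L$ active internal nodes after Step~2. The tightening therefore takes $\mathcal O(k\log k)$ operations per request. The output is a list of at most $k$ assigned pairs.
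\end{proof}

Since $\bar d\le d\le J(\widehat W)$, the running cost of the rule is, at every horizon, an upper bound on both the exact and the relaxed metric, and Theorem~\ref{thm:main} limits how loose this bound is.

\begin{remark}\label{rem:metric}
The Euclidean norm enters only through Lemma~\ref{lem:cuts}. For any base metric, \eqref{eq:base} defines a pseudometric on the $4k$ items. By Bourgain's theorem \cite{bourgain}, it embeds in $\ell_1$ with distortion $\mathcal O(\log k)$. Every $\ell_1$ pseudometric on a finite set is a non-negative combination of cuts \cite{deza}, so \eqref{eq:distortion} holds for some finite measure with $\alpha=\mathcal O(\log k)$. The bound on the cost in Theorem~\ref{thm:main} thus holds for every base metric, with $\log^2k$ in place of $\log k$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:cut} also holds for perfect matchings in the complete graph on $2r$ vertices, with $b(U)=|U|\bmod2$ and with $Q_i$ any convex combinations of perfect matchings. In Lemma~\ref{lem:swap}, take two pairs separated by $U$ and match their inner endpoints to each other, and likewise their outer endpoints. The rest of the proof uses only that $b\le\partial_Q$, that $b$ is subadditive on disjoint sets, and that $\sum_eQ_e=r$. By the Poisson argument of Theorem~\ref{thm:reduction}, online multistage perfect matching \cite{gtw,bampis} with a uniform switch penalty $\gamma$ is then $\mathcal O(\log r)$-competitive for $\ell_1$ metric costs, and $\mathcal O(\log^2r)$-competitive for general metric costs. The additive term is $\gamma r$ times the respective factor.
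\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that Theorem~\ref{thm:main} cannot be improved by more than a constant. This holds already on the real line, and for rules with unlimited computing power.

\begin{theorem}\label{thm:lower}
Let $p=1$ and $c,\gamma>0$, let $k\ge2$ be a power of two, and let $\Lambda\ge0$ and $R\ge1$ be integers. For every randomized rule with look-ahead $\Lambda$ and possibly fractional outputs $W^t$, there is a scenario in $\R$ with $m=n=k$ such that
\[
 d\le\gamma k(R-1)\qquad\text{and}\qquad\E J(W)\ge\tfrac14\gamma kR\log_2k.
\]
In particular, $\E J(W)\ge\frac1{12}\log_2k\,\big(d+\gamma(m+n+k)\big)$.
\end{theorem}

\begin{proof}
We construct a random scenario in which all trajectories are always alive. Time is divided into stages of $\Lambda+\lceil\gamma/c\rceil$ time steps, during which nothing moves. In an initial stage, all states are zero. It is followed by $R$ phases of $\log_2k$ stages each.

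Label the estimates by the binary strings of length $\log_2k$. For each phase, draw an independent, uniformly random bijection $\pi$ from the ground truths to the labels. In the $l$th stage of the phase, each estimate is located at $c$ times the $l$th bit of its label, and ground truth $i$ is located at $c$ times the $l$th bit of $\pi(i)$. Following the bijections has zero distance cost, and costs at most $\gamma k$ at each change of phase. Hence, $d\le\gamma k(R-1)$.

Consider a stage of a phase that starts at time $t_1$, and set $t_0=t_1-\Lambda-1$. For a ground truth $i$, let $a^t$ be the mass that row $i$ of $W^t$ puts on the estimates that share the location of $i$ in this stage. The matrix $W^{t_0}$ is chosen before the stage is seen. Given the earlier stages, the location of $i$ is uniform on $\{0,c\}$, since flipping the $l$th bit of all values of $\pi$ preserves its law. Therefore, $\E a^{t_0}\le1/2$.

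Let $a^*$ be the largest value of $a^t$ over the first $\lceil\gamma/c\rceil$ time steps of the stage. From time $t_0$ to the last of these steps, row $i$ contributes at least
\[
 \lceil\gamma/c\rceil\,\frac c2\,(1-a^*)+\frac\gamma2\,(a^*-a^{t_0})\ge\frac\gamma2\,(1-a^{t_0})
\]
to $J(W)$, which is at least $\gamma/4$ in expectation. Different rows and different stages use disjoint terms of $J(W)$. The expected cost over the random scenario is thus at least $\gamma kR\log_2k/4$, and some fixed scenario attains this bound. The last claim follows from $d+3\gamma k\le3\gamma kR$.
\end{proof}

Taking $R=1$ gives $d=0$, so the additive term in Theorem~\ref{thm:main} is necessary. Letting $R$ grow shows that the factor $\log k$ is necessary even if an arbitrary additive term independent of $T$ is allowed.

\section{Conclusions}\label{sec:conclusions}

In this paper, we show that for the order-one Euclidean TGOSPA metric, making the assignments causally costs a factor $\Theta(\log k)$ in the worst case, together with an unavoidable additive term. The upper bound is obtained by reducing the problem to matching under cut requests and serving the requests with a self-adjusting tree. Fractional assignments, a fixed look-ahead, and unlimited computation can improve the factor by at most a constant.

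The constants in the analysis are large and the rule has not been tested numerically, so it is not proposed as a replacement for accurate batch methods such as \cite{source}. Two questions are left open. The first is whether the factor $\mathcal O(\log^2k)$ for general base metrics can be reduced to $\mathcal O(\log k)$. The second is what the optimal factor is for orders $p>1$, where the costs no longer satisfy the triangle inequality.

\end{document}
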